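\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\bP}{\bm{\Pi}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{A Short Proof of the Regularization Error Bound for Joint Optimization-Estimation in Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

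\begin{abstract}
In this paper, we give a short proof of the regularization error theorem of Guo, Zhou, Zhao, Chen, Hug and Summers for joint optimal power flow (OPF) and state estimation (SE). For a strongly convex regularized cost, their theorem bounds the distance from an OPF-SE optimizer to the primal part of the saddle point of a regularized Lagrangian. Our proof consists of two substitutions in the inequality that defines the saddle point. It gives the original constants and needs a bound on the cost gradient only at the optimizer. We then determine the best constant in the resulting primal estimate. Finally, we show that the online tracking formula in the same preprint is false as printed, and we prove a replacement for smooth strongly convex costs with bounded multipliers, drift and estimation mismatch.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{R}{eal-time} dispatch of distributed energy resources (DERs) is often carried out by primal-dual gradient steps on a Lagrangian with Tikhonov terms \cite{pursuit,bernstein}. These terms speed up convergence, but they also move the solution, and an operator needs to know how far. Guo \emph{et al.} \cite{guo} address this question for an architecture that solves the OPF and SE problems together, with voltage limits imposed through the conditional value-at-risk (CVaR). Their answer is the regularization error bound \cite[Theorem~2]{guo}. We regard it as their main theorem: it is the result they single out as applying beyond power systems, and it has their longest proof.\footnote{All numbering and comments refer to the arXiv version of \cite{guo}. Its Theorem~1, an interpretation of the deterministic iteration, is not considered here. Its Theorem~3 is treated in Section~\ref{sec:online}.}

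The existing analyses that we know pass through an intermediate problem in which only the primal variables are regularized. Koshal, Nedi\'c and Shanbhag \cite[Proposition~3.1]{koshal} bound the distance between the intermediate and the fully regularized solutions. Their estimate is applied to resource allocation in \cite{skj}, and Vaquero and Cort\'es \cite[Proposition~6.7]{vaquero} recently obtained a counterpart for a directional regularization. The proof in \cite[Appendix~C]{guo} derives such an estimate from constraint subgradients, complementary slackness and two first-order optimality conditions. It separately bounds the distance from the intermediate solution to the original one. The two parts are joined by $\|\ba+\bb\|_2^2\leq\|\ba\|_2^2+\|\bb\|_2^2$, which fails for general vectors and whose usual repair doubles the bound. We know of no other proof of the theorem.

This paper dispenses with the intermediate primal solution. Its contributions are the following:
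\begin{itemize}
\item[1)] \textit{\underline{Short Proof:}} We prove \cite[Theorem~2]{guo} with its stated constants, using strong convexity of the regularized cost and a gradient bound at the optimizer. The saddle-point inequality is evaluated at two multipliers. No constraint subgradient, first-order condition or auxiliary lemma is needed.
\item[2)] \textit{\underline{Best Constant:}} With $G_f$ the gradient bound and $c$ the convexity modulus, the short proof bounds the error by $2G_f/c$. Convexity of the constraints improves this to $G_f/c$, and a one-node network attains that value.
\item[3)] \textit{\underline{Online Tracking:}} We give a counterexample to the tracking formula \cite[Theorem~3]{guo}. We then prove a different bound for the same updates, assuming smooth strongly convex costs and bounded multipliers, drift and estimation mismatch. The short proof does not depend on this part.
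\end{itemize}

Both comparisons behind the short proof are classical. The first is the fact from exterior penalty methods that a penalized minimizer costs no more than a feasible point \cite{fiacco}. The second is that Tikhonov regularization does not increase the norm of a solution \cite{tikhonov}, which for multipliers is also implicit in \cite{koshal,guo}. What we add is the observation that these two comparisons give the whole theorem. The tracking analysis adapts the standard contraction argument used, e.g., in \cite{pursuit,bernstein}.

Section~\ref{sec:model} recalls the problem, and Section~\ref{sec:reg} states the regularization error results. Section~\ref{sec:online} treats the online updates, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conc} concludes. The proofs are collected in the Appendix.

\textit{Notation}. We write $\R_+^n$ for the non-negative orthant, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual norms, and $(\ba,\bb)$ for stacked column vectors. Vector inequalities and the positive part $[\cdot]_+$ act entrywise. The Euclidean projection onto a closed convex set $\mathcal{K}$ is $[\cdot]_{\mathcal{K}}$.

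\section{Modelling and Problem Setup}\label{sec:model}
We use the model of \cite{guo}. The time $t$ is arbitrary but fixed, and it is suppressed until Section~\ref{sec:online}.

\subsection{Stochastic OPF-SE Problem}
Consider a network with $N$ nodes besides the substation. The DER set-points $\bu=(\mathbf{p},\mathbf{q})$ and the estimated injections $\bz$ lie in a convex compact set $\cX\subset\R^{2N}$. Voltage magnitudes follow the linear model $\bv(\bu)=\mathbf{R}\mathbf{p}+\mathbf{X}\mathbf{q}+\bv_0$, and their limits are encoded by $\mathbf{r}(\bv):=(\bv-\bv^{\max},\bv^{\min}-\bv)$. Given error samples $\bm{\xi}^1,\ldots,\bm{\xi}^{N_s}$, a risk level $\beta\in(0,1)$ and auxiliary variables $\bt\in\R_+^{2N}$, the CVaR constraint function \cite{cvar} is
\begin{equation}\label{eq:g}
\bg(\bu,\bt):=\frac{1}{N_s}\sum_{s=1}^{N_s}\big[\mathbf{r}(\bv(\bu)+\bm{\xi}^s)+\bt\big]_+-\beta\bt .
\end{equation}
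Its entries are convex and piecewise linear. Let $\bx:=(\bu,\bz,\bt)$, $\bg(\bx):=\bg(\bu,\bt)$ and $\cD:=\cX\times\cX\times\R_+^{2N}$. With an operating cost $C^{\textrm{OPF}}$ and a weighted least squares cost $C^{\textrm{SE}}$, problem $(\bm{\mathcal{P}^5_t})$ of \cite{guo} is
\begin{subequations}\label{eq:P}
\begin{align}
\min_{\bx\in\cD}\quad & C^{\textrm{OPF}}(\bu)+C^{\textrm{SE}}(\bz),\\
\textrm{subject to}\quad & \bg(\bx)\leq 0,\\
& \bv(\bu)=\bv(\bz).\label{eq:coupling}
\end{align}
\end{subequations}
We denote any optimal solution by $\bx^*$.

\subsection{Regularized Lagrangian}
Let $\eta=(\phi,\nu)$ with $\phi,\nu>0$, where $\nu$ is the parameter called $v$ in \cite{guo}. Define
\begin{align}
\tf(\bx)&:=C^{\textrm{OPF}}(\bu)+C^{\textrm{SE}}(\bz)+\frac{\nu}{2}\|\bt\|_2^2,\nonumber\\
\cL_\eta(\bx,\bl)&:=\tf(\bx)+\bl^\top\bg(\bx)-\frac{\phi}{2}\|\bl\|_2^2 .\label{eq:L}
\end{align}
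As in \cite{guo}, the equality \eqref{eq:coupling} does not enter \eqref{eq:L}.

The theorem of \cite{guo} is stated in terms of two further objects, which we likewise take as given. The first is the saddle point $(\bx_\eta^*,\bl_\eta^*)\in\cD\times\R_+^{2N}$ of $\cL_\eta$, defined by
\begin{equation}\label{eq:saddle}
\cL_\eta(\bx_\eta^*,\bl)\leq\cL_\eta(\bx,\bl_\eta^*),\quad\forall\,\bx\in\cD,\ \bl\in\R_+^{2N}.
\end{equation}
The second is a dual optimal solution $\bl_\nu^*$ for $\phi=0$, i.e., any maximizer over $\R_+^{2N}$ of
\begin{equation*}
d(\bl):=\inf_{\bx\in\cD}\big\{\tf(\bx)+\bl^\top\bg(\bx)\big\}.
\end{equation*}

\section{Regularization Error Analysis}\label{sec:reg}

\subsection{Error Bound}
One assumption is needed.

\begin{assumption}[Regularized Cost]\label{ass:cost}
The function $\tf$ is differentiable and strongly convex with modulus $c>0$, i.e.,
\begin{equation}\label{eq:sc}
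\tf(\bx')-\tf(\bx)\geq\nabla\tf(\bx)^\top(\bx'-\bx)+\frac{c}{2}\|\bx'-\bx\|_2^2
\end{equation}
for all $\bx,\bx'\in\cD$. Moreover, $\|\nabla\tf(\bx^*)\|_2\leq G_f$.
\end{assumption}

\noindent The modulus $c$ is the one used in \cite[Appendix~C]{guo}. It exists when $C^{\textrm{OPF}}$ is strongly convex and every injection has a pseudo-measurement. The gradient bound is a special case of \cite[Assumption~4]{guo}, which imposes it on the whole domain and also bounds the subgradients of $\bg$ by a constant $G_g$.

\begin{theorem}[Regularization Error]\label{thm:main}
Under Assumption~\ref{ass:cost},
\begin{equation}\label{eq:two}
\|\bx^*-\bx_\eta^*\|_2\leq\frac{2G_f}{c},\qquad\|\bl_\eta^*\|_2\leq\|\bl_\nu^*\|_2 .
\end{equation}
Consequently, for every $G_g\geq0$,
\begin{equation}\label{eq:main}
\begin{aligned}
\|\bx^*-\bx_\eta^*\|_2^2\leq{}&\left(\frac{2\left(G_f+G_g\|\bl_\nu^*\|_1\right)}{c}\right)^2\\
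&+\frac{\phi}{2c}\left(\|\bl_\nu^*\|_2^2-\|\bl_\eta^*\|_2^2\right).
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\noindent Since $t$ is arbitrary, \eqref{eq:main} is exactly \cite[Theorem~2]{guo}. The two inequalities in \eqref{eq:two} come from setting $\bl=0$ and $\bl=\bl_\nu^*$ in \eqref{eq:saddle}. The argument does not use the particular form of $\cD$ or $\bg$, so it also covers the general multi-user problems mentioned in \cite{guo}.

\begin{remark}[Role of the Gradient Bound]
No finite $G_f$ works on all of $\cD$, because $\nabla_{\bt}\tf=\nu\bt$ is unbounded. The proof in \cite{guo} uses the bound only at $\bx^*$, where it can always be met, and Assumption~\ref{ass:cost} asks for no more. If the bound is granted at $\bx_\eta^*$ too, adding \eqref{eq:sc} in both orders gives $c\|\bx^*-\bx_\eta^*\|_2\leq2G_f$ at once. This variant needs no feasibility. It therefore applies even if $\bz$ is left unconstrained in \eqref{eq:P}, provided that \eqref{eq:sc} holds between the two points.
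\end{remark}

\subsection{Best Constant}
Using the convexity of $\cD$ and $\bg$ removes the factor of two.

\begin{proposition}\label{prop:sharp}
Under Assumption~\ref{ass:cost}, $\|\bx^*-\bx_\eta^*\|_2\leq G_f/c$.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:sharp}.
\end{proof}

\noindent Hence the squared error is at most a quarter of the right-hand side of \eqref{eq:main}. Section~\ref{sec:exreg} exhibits equality in Proposition~\ref{prop:sharp}. It also shows that the error need not vanish as $\eta\to0$, in contrast to the distance from the intermediate solution studied in \cite{koshal,vaquero}, which vanishes as $\phi\to0$ for fixed $\nu$.

\section{Online Tracking Analysis}\label{sec:online}
We now restore the time index. Write $\be_t:=(\bx_t,\bl_t)$ for the iterate and $\be_t^*:=(\bx_{\eta,t}^*,\bl_{\eta,t}^*)$ for the saddle point. Starting from $\bl_0\geq0$, the updates analyzed in \cite[Theorem~3]{guo} are
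\begin{subequations}\label{eq:alg}
\begin{align}
\bx_{t+1}&=\big[\bx_t-\epsilon\big(\nabla\tf_t(\bx_t)+\bS_t^\top\bl_t\big)\big]_{\cX_t\times\R^{2N}\times\R_+^{2N}},\\
\bl_{t+1}&=\big[\bl_t+\epsilon\big(\bg_t(\bz_t,\bt_t)-\phi\bl_t\big)\big]_+ .
\end{align}
\end{subequations}
Here $\bS_t$ is a subgradient matrix at $\bx_t$, i.e., its rows are subgradients of the entries of $\bx\mapsto\bg_t(\bx)$. The dual step uses the estimate $\bz_t$ in place of $\bu_t$, and the estimate is not projected.

Let $\sigma_{\be}$ bound $\|\be_{t+1}^*-\be_t^*\|_2$. In terms of monotonicity and Lipschitz constants $\widetilde M,\widetilde L>0$ of the update direction, \cite[Theorem~3]{guo} asserts that
\begin{equation}\label{eq:printed}
\limsup_{t\to\infty}\|\be_t-\be_t^*\|_2=\frac{\sigma_{\be}}{\sqrt{1-2\epsilon\widetilde M+\epsilon^2\widetilde L^2}}
\end{equation}
for all $0<\epsilon<2\widetilde M/\widetilde L^2$. Section~\ref{sec:extrack} shows that this is false, even as an upper bound. The cause is that a geometric series of ratio $\alpha$ is summed in \cite[Appendix~D]{guo} with denominator $\alpha$ instead of $1-\alpha$.

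Changing the denominator does not complete that proof. The term $\bS_t^\top\bl_t$ jumps at a kink of \eqref{eq:g} when the corresponding multiplier is positive, so the Lipschitz property in \cite[Lemma~4]{guo} fails. We therefore work under the following conditions.

\begin{assumption}[Online Setting]\label{ass:online}
There are constants $c,\ell>0$ and $\Lambda,\sigma_{\be},\delta\geq0$ such that, for all $t\geq 0$, the cost $\tf_t$ is $c$-strongly convex with an $\ell$-Lipschitz gradient on $\R^{6N}$, the saddle points satisfy $\|\bl_{\eta,t}^*\|_2\leq\Lambda$ and $\|\be_{t+1}^*-\be_t^*\|_2\leq\sigma_{\be}$, and along the trajectory
\begin{equation*}
\|\bg_t(\bu_t,\bt_t)-\bg_t(\bz_t,\bt_t)\|_2+\|\nabla C_t^{\textrm{SE}}(\bz_{\eta,t}^*)\|_2\leq\delta .
\end{equation*}
\end{assumption}

\noindent The mismatch $\delta$ plays the role of the feedback error in \cite[Assumption~5]{pursuit}. The second term it bounds is zero when $\bz_{\eta,t}^*$ is interior to $\cX_t$. Since $\mathbf{R}$, $\mathbf{X}$ and $\beta$ are fixed, the $j$-th entry of $\bg_t$ has a Lipschitz constant $G_j$ independent of $t$. Set
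\begin{align*}
G&:=\big(\textstyle\sum_jG_j^2\big)^{1/2}, & M&:=\min\{c,\phi\},\\
L&:=\sqrt2\,(\max\{\ell,\phi\}+G), & J&:=2\sqrt2\,G\Lambda .
\end{align*}

\begin{theorem}[Tracking Error]\label{thm:track}
Let Assumption~\ref{ass:online} hold, let $0<\epsilon<2M/L^2$, and set $\alpha:=\sqrt{1-2\epsilon M+\epsilon^2L^2}\in(0,1)$. For any choice of subgradients, the updates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:track}
\limsup_{t\to\infty}\|\be_t-\be_t^*\|_2\leq\frac{\sigma_{\be}+\epsilon\delta}{1-\alpha}+\frac{\epsilon J}{\sqrt{1-\alpha^2}} .
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:track}.
\end{proof}

\noindent The first term accounts for drift and estimation mismatch. The second accounts for the kinks of the CVaR constraint and is $O(\sqrt{\epsilon})$ as $\epsilon\to0$.

\section{Examples}\label{sec:examples}
Take $N=1$, $\cX=[-2,2]^2$, $\bv(\bu)=1+(p+q)/100$, voltage limits $0.95$ and $1.05$, and the single sample $\bm{\xi}^1=0$. Voltages stay in $[0.96,1.04]$, so $\bg(\bu,0)=0$ on $\cX$. For $\ba,\bb\in\cX$, let
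\begin{equation*}
C^{\textrm{OPF}}(\bu)=\tfrac12\|\bu-\ba\|_2^2,\qquad C^{\textrm{SE}}(\bz)=\tfrac12\|\bz-\bb\|_2^2 .
\end{equation*}
For every $\eta$, the saddle point is $\bx_\eta^*=(\ba,\bb,0)$, $\bl_\eta^*=0$, since \eqref{eq:saddle} then reads $-\frac{\phi}{2}\|\bl\|_2^2\leq\tf(\bx)$.

\subsection{Equality in Proposition~\ref{prop:sharp}}\label{sec:exreg}
Let $\ba=(1,1)=-\bb$. Constraint \eqref{eq:coupling} becomes $\ba^\top\bu=\ba^\top\bz$, under which the cost is $\frac12\|\bu\|_2^2+\frac12\|\bz\|_2^2+2$. Thus $\bx^*=0$ is optimal, and
\begin{equation*}
\|\bx^*-\bx_\eta^*\|_2=2=\|\nabla\tf(\bx^*)\|_2
\end{equation*}
for every $\eta$. For $\nu=1$ we may take $c=1$ and $G_f=2$, which gives equality. The error persists as $\eta\to0$ because \eqref{eq:L} omits \eqref{eq:coupling}.

\subsection{A Counterexample to \eqref{eq:printed}}\label{sec:extrack}
Let $\ba_t=\bb_t=k_t(\frac12,-\frac12)$, where $k_0,k_1,\ldots$ repeats the pattern $0,1,2,3,2,1$. The saddle point moves by $\sigma_{\be}=1$ at each step. Run \eqref{eq:alg} from $\be_0=0$ with $0<\epsilon\leq1$. By induction, $\bt_t=\bl_t=0$ and $\bu_t=\bz_t=s_t(\frac12,-\frac12)$, where
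\begin{equation*}
s_0=0,\qquad s_{t+1}=(1-\epsilon)s_t+\epsilon k_t\in[0,3].
\end{equation*}
The tracking error is $|s_t-k_t|$. Between times $6j$ and $6j+3$, the value $k_t$ moves by $3$, whereas $s_t$ moves by at most $9\epsilon$. Hence the left-hand side of \eqref{eq:printed} is at least $(3-9\epsilon)/2$. For any fixed $\widetilde M,\widetilde L>0$, the right-hand side tends to $1$ as $\epsilon\to0$, so it is exceeded for all sufficiently small step sizes.

\section{Conclusions}\label{sec:conc}
For a strongly convex regularized cost, the regularization error theorem of \cite{guo} follows from two evaluations of the saddle-point inequality. The error is at most the norm of the cost gradient at the optimizer divided by the convexity modulus, and this value can be attained. The tracking formula of \cite{guo} does not hold as printed, and \eqref{eq:track} replaces it under Assumption~\ref{ass:online}.

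\begin{thebibliography}{10}
\bibitem{pursuit} E.~Dall'Anese and A.~Simonetto, ``Optimal power flow pursuit,'' \emph{IEEE Trans. Smart Grid}, vol.~9, no.~2, pp.~942--952, 2018.
\bibitem{bernstein} A.~Bernstein, E.~Dall'Anese, and A.~Simonetto, ``Online primal-dual methods with measurement feedback for time-varying convex optimization,'' arXiv:1804.05159, 2018.
\bibitem{guo} Y.~Guo, X.~Zhou, C.~Zhao, L.~Chen, G.~Hug, and T.~H. Summers, ``An online joint optimization-estimation architecture for distribution networks,'' arXiv:2203.11327, 2022.
\bibitem{koshal} J.~Koshal, A.~Nedi\'c, and U.~V. Shanbhag, ``Multiuser optimization: Distributed algorithms and error analysis,'' \emph{SIAM J. Optim.}, vol.~21, no.~3, pp.~1046--1081, 2011.
\bibitem{skj} A.~Simonetto, T.~Keviczky, and M.~Johansson, ``A regularized saddle-point algorithm for networked optimization with resource allocation constraints,'' arXiv:1208.1180, 2012.
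\bibitem{vaquero} M.~Vaquero and J.~Cort\'es, ``On the regularization of primal-dual dynamics in time-dependent nonconvex optimization,'' arXiv:2610.19916, 2026.
\bibitem{fiacco} A.~V. Fiacco and G.~P. McCormick, \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.
\bibitem{tikhonov} A.~N. Tikhonov and V.~Y. Arsenin, \emph{Solutions of Ill-Posed Problems}. Winston, 1977.
\bibitem{cvar} R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional value-at-risk,'' \emph{J. Risk}, vol.~2, no.~3, pp.~21--41, 2000.
\bibitem{rockafellar} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $r:=\|\bx^*-\bx_\eta^*\|_2$.

1) Take $\bl=0$ and $\bx=\bx^*$ in \eqref{eq:saddle}. Since $\bg(\bx^*)\leq0$ and $\bl_\eta^*\geq0$,
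\begin{equation*}
\tf(\bx_\eta^*)=\cL_\eta(\bx_\eta^*,0)\leq\cL_\eta(\bx^*,\bl_\eta^*)\leq\tf(\bx^*).
\end{equation*}
By \eqref{eq:sc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lower}
\frac{c}{2}r^2-G_fr\leq\tf(\bx_\eta^*)-\tf(\bx^*)\leq0,
\end{equation}
so $r\leq2G_f/c$.

2) Take $\bl=\bl_\nu^*$ in \eqref{eq:saddle}, and take the infimum over $\bx\in\cD$. By the definition of $d$,
\begin{equation*}
d(\bl_\nu^*)-\frac{\phi}{2}\|\bl_\nu^*\|_2^2\leq\cL_\eta(\bx_\eta^*,\bl_\nu^*)\leq d(\bl_\eta^*)-\frac{\phi}{2}\|\bl_\eta^*\|_2^2 .
\end{equation*}
The middle term is finite, and $d(\bl_\eta^*)\leq d(\bl_\nu^*)$ because $\bl_\nu^*$ maximizes $d$. Hence both values of $d$ are finite and $\|\bl_\eta^*\|_2\leq\|\bl_\nu^*\|_2$.

The first term on the right-hand side of \eqref{eq:main} is at least $r^2$ by 1), and the second is non-negative by 2).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
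\begin{proof}
Keep $r$ as above. The function $h:=\cL_\eta(\cdot,\bl_\eta^*)$ is $c$-strongly convex on the convex set $\cD$, and $\bx_\eta^*$ minimizes it by \eqref{eq:saddle}. Thus, for $0<\theta<1$,
\begin{align*}
0&\leq h\big(\bx_\eta^*+\theta(\bx^*-\bx_\eta^*)\big)-h(\bx_\eta^*)\\
&\leq\theta\big(h(\bx^*)-h(\bx_\eta^*)\big)-\frac{c}{2}\theta(1-\theta)r^2 .
\end{align*}
Dividing by $\theta$ and letting $\theta\to0$ gives $h(\bx^*)-h(\bx_\eta^*)\geq\frac c2r^2$. Feasibility gives $h(\bx^*)\leq\tf(\bx^*)$, and \eqref{eq:saddle} with $\bl=0$ and $\bx=\bx_\eta^*$ gives $\tf(\bx_\eta^*)\leq h(\bx_\eta^*)$. The zero in \eqref{eq:lower} can therefore be replaced by $-\frac c2r^2$, which yields $cr^2\leq G_fr$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:track}}\label{app:track}
\begin{proof}
We use two standard facts about finite convex functions on $\R^n$ \cite[Theorems~23.8 and~27.4]{rockafellar}. The subdifferential of a sum is the sum of the subdifferentials. At a minimizer over a convex set, the negative of some subgradient is normal to the set.

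Fix $t$ and drop it from the problem data, the current iterate and the saddle point. By these facts and \eqref{eq:saddle}, there is a subgradient matrix $\bS^*$ at $\bx_\eta^*$ such that $-\bP^*$ is normal to $\cD\times\R_+^{2N}$ at $\be^*$, where
\begin{align*}
\bP^*&:=\big(\nabla\tf(\bx_\eta^*)+\bS^{*\top}\bl_\eta^*,\ \phi\bl_\eta^*-\bg(\bx_\eta^*)\big).
\end{align*}
Define similarly
\begin{align*}
\bP&:=\big(\nabla\tf(\bx)+\bS^{\top}\bl,\ \phi\bl-\bg(\bx)\big).
\end{align*}
Let $\Delta$ denote the value at the iterate minus the value at the saddle point, e.g., $\Delta\bg=\bg(\bx)-\bg(\bx_\eta^*)$, and let $r_t:=\|\Delta\be\|_2$.

1) Put $\mathcal{K}:=\cX\times\R^{2N}\times\R_+^{2N}\times\R_+^{2N}$. The update \eqref{eq:alg} is $\be_{t+1}=[\be-\epsilon\bP']_{\mathcal{K}}$, where $\bP'$ is $\bP$ with $\bg(\bz,\bt)$ in place of $\bg(\bu,\bt)$. The $\bz$-block of $\bP^*$ is $\nabla C^{\textrm{SE}}(\bz_\eta^*)$. Let $\bP^\circ$ be $\bP^*$ with this block set to zero. Normality to a product set holds block by block, so $\be^*=[\be^*-\epsilon\bP^\circ]_{\mathcal{K}}$. Assumption~\ref{ass:online} gives $\|\bP'-\bP\|_2+\|\bP^\circ-\bP^*\|_2\leq\delta$. Since the projection is non-expansive,
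\begin{equation}\label{eq:step}
\|\be_{t+1}-\be_t^*\|_2\leq\|\Delta\be-\epsilon\Delta\bP\|_2+\epsilon\delta .
\end{equation}

2) The subgradient inequalities give $\bS^*\Delta\bx\leq\Delta\bg\leq\bS\Delta\bx$. Both multipliers are non-negative, so
\begin{align*}
\Delta\bP^\top\Delta\be={}&(\Delta\nabla\tf)^\top\Delta\bx+\phi\|\Delta\bl\|_2^2\\
&+\bl^\top(\bS\Delta\bx-\Delta\bg)+\bl_\eta^{*\top}(\Delta\bg-\bS^*\Delta\bx)\\
\geq{}&Mr_t^2 .
\end{align*}
Next, decompose
\begin{align*}
\Delta\bP={}&(\Delta\nabla\tf,\ \phi\Delta\bl)+(\bS^\top\Delta\bl,\ -\Delta\bg)\\
&+\big((\bS-\bS^*)^\top\bl_\eta^*,\ 0\big).
\end{align*}
The map $\bg$ is $G$-Lipschitz, and $\bS$ and $\bS^*$ have spectral norm at most $G$. The three terms therefore have norms at most $\max\{\ell,\phi\}r_t$, $Gr_t$ and $2G\Lambda$. Hence $\|\Delta\bP\|_2^2\leq L^2r_t^2+J^2$, and expanding the square gives
\begin{equation}\label{eq:square}
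\|\Delta\be-\epsilon\Delta\bP\|_2^2\leq\alpha^2r_t^2+\epsilon^2J^2 .
\end{equation}

3) Combining \eqref{eq:step}, \eqref{eq:square} and the drift bound,
\begin{equation*}
r_{t+1}\leq\sqrt{\alpha^2r_t^2+\epsilon^2J^2}+\sigma_{\be}+\epsilon\delta .
\end{equation*}
On $\R_+$, the map $r\mapsto\sqrt{\alpha^2r^2+\epsilon^2J^2}$ is non-decreasing and $\alpha$-Lipschitz, and it fixes $\rho:=\epsilon J/\sqrt{1-\alpha^2}$. It follows that
\begin{equation*}
[r_{t+1}-\rho]_+\leq\alpha[r_t-\rho]_++\sigma_{\be}+\epsilon\delta .
\end{equation*}
Iterating yields $r_t\leq\rho+\alpha^tr_0+(\sigma_{\be}+\epsilon\delta)/(1-\alpha)$, and \eqref{eq:track} follows as $t\to\infty$.
\end{proof}

\end{document}
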